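\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bPi}{\mathbf{\Pi}}

\begin{document}
\title{A $K^{2/3}$ Law, up to Logarithms, for Communicating a Difference of $K$ Strongly Correlated Gaussian Sources Over a MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

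\begin{abstract}
$K$ transmitters observe equicorrelated Gaussian sources with correlation $\rho$, and a receiver wants the sum of one half of the sources minus the sum of the other half. They share a Gaussian multiple access channel (MAC), with equal powers and one channel use per source sample. For every even $K$, every $\rho\in[0,1)$ and every per-user signal to noise ratio $s\ge 1/2$, the least mean squared error, relative to the variance of the difference, is shown to be $1/\big(s(K^{2/3}+K(1-\rho))\big)$ up to a factor $O(\log^4(4Ks))$. For strongly correlated sources the gain from having $K$ users is therefore about $K^{2/3}$. Lattice coding with independent dithers has a gain of order one, and the genie aided bound permits a gain of $K$. The new lower bound holds for all codes of all block lengths. The matching scheme uses a common dither.
\end{abstract}

\section{Introduction}
We study the joint source channel coding problem in which $K$ sensors see a common Gaussian signal plus independent local terms, and a receiver estimates the difference between the totals of two groups of sensors over a Gaussian MAC. The common signal cancels in the difference. No sensor knows it, however, so a sensor that sends its reading uncoded spends most of its power on it. For independent sources, addition in the channel multiplies the signal to noise ratio (SNR) by $K$. We ask how much of this gain survives a strong common signal.

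Soundararajan and Vishwanath \cite{SV08} posed the problem for $K=2$, and later treated other linear functions of two sources \cite{SV12}. They showed that above an SNR of $1/2$ a modulo lattice scheme is within a factor of two of a genie aided bound, whatever the correlation. They also proposed giving the users a common dither, and left its benefit unquantified. With $K$ users at SNR $s$, their arguments give the normalized distortions
\[
\frac{1}{1+Ks}\ \text{(bound)},\qquad \frac{1}{1+Ks(1-\rho)}\ \text{(uncoded)},\qquad \frac{1}{s+1/K}\ \text{(lattice)}.
\]
As $\rho\to1$ the factor of two thus becomes a factor of $K$. Structured codes for computation over a MAC go back to \cite{NG}. Uncoded transmission is optimal in several Gaussian settings where the inputs add coherently \cite{LT,Gastpar,Tian}, but these do not include a difference.

In source coding, lattices recover a difference of two Gaussians within a constant gap of the optimal rate \cite{KP,Wagner}. They also let many users average nearby vectors at a cost that depends on the spread of the vectors and not on their common location \cite{Davies,Mayekar}. Our result shows that over a MAC with matched bandwidth the unknown location costs a power of $K$.

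We determine the optimal distortion up to logarithmic factors, for equal powers, one channel use per sample and $s\ge1/2$.
\begin{enumerate}
\item We prove that no code has a gain above $K^{2/3}+K(1-\rho)$, up to logarithms, even if the receiver knows the common signal. The main step shows that every code with small distortion is linear, apart from a component of small information rate. It rests on a variant of Stam's inequality, proved with the orthogonal decomposition used in \cite{ABBN,MB}.
\item We give a common dither scheme with gain $K^{2/3}$, up to logarithms, for every $\rho$. It rounds the sources by the rejection sampling method of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}, who build on an idea of Raz. It then sends the histogram of the rounded points through the channel, as in type based multiple access \cite{MT}.
\item It follows that, up to logarithms, uncoded transmission is optimal when $1-\rho\ge K^{-1/3}$. For stronger correlation, the lattice scheme loses a factor $K^{2/3}$ and the genie aided bound is loose by a factor $K^{1/3}$.
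\end{enumerate}
These are scaling results with unoptimized constants. They do not improve the known bounds for $K=2$.

Section \ref{sec:model} gives the model and the theorem, and Section \ref{sec:lower} proves the lower bound. Sections \ref{sec:uncoded}, \ref{sec:lattice} and \ref{sec:dither} analyze uncoded transmission, a scalar lattice scheme and the common dither scheme. Section \ref{sec:conc} concludes.

\section{System Model and Notation}\label{sec:model}
Matrices are boldface and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The vector $Z_{\bS}$ is centered Gaussian with covariance $\bS$, and $G,G'$ are standard Gaussian. Each is independent of everything else. The letters $C$ and $c$ stand for positive universal constants that may change from line to line.

Let $K$ be even. Transmitter $k$ observes $S_k\in\mathbb{R}^n$. The sources are centered, jointly Gaussian and i.i.d.\ over the $n$ coordinates, with variance $\sigma^2$ and pairwise correlation $\rho\in[0,1)$. The input $X_k\in\mathbb{R}^n$ is a function of $S_k$ and of a dither, by which we mean any randomness that is independent of the sources and the noise and is known to all terminals. It satisfies $\E\|X_k\|^2\le nP$. The receiver observes
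\[
Y=X_1+\dots+X_K+Z,\qquad Z\sim\mathcal N(0,N\bI),
\]
and estimates $W=\sum_k\varepsilon_kS_k$, where half of the signs $\varepsilon_k$ are $+1$ and half are $-1$. Let $D^*$ be the infimum of $\frac1n\E\|W-\hat W\|^2$ over all $n$ and all codes. Put
\[
s=\frac PN,\qquad L=\log(4Ks),\qquad d^*=\frac{D^*}{K\sigma^2(1-\rho)}.
\]

\begin{theorem}\label{thm}
There is a universal constant $C$ such that, for all even $K\ge2$, all $\rho\in[0,1)$ and all $s\ge1/2$,
\[
\frac{1}{CL^4}\ \le\ d^*\,s\,\big(K^{2/3}+K(1-\rho)\big)\ \le\ CL^4 .
\]
\end{theorem}

By scaling we take $N=1$, $P=s$ and $\sigma^2(1-\rho)=1$. Then $S_k=S+V_k$, where $S\sim\mathcal N(0,\frac{\rho}{1-\rho}\bI)$ and $V_k\sim\mathcal N(0,\bI)$ are independent, and $W=\sum_k\varepsilon_kV_k$.

For a random vector $A$ with finite second moments, let $\bM(A,\bS)$ be the error covariance of $\E[A\mid A+Z_{\bS}]$. We use three standard facts.

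\emph{(F1)} The Fisher information matrix $\bJ$ of $A+Z_{\bS}$ is invertible. It satisfies $\bS\bJ\bS=\bS-\bM(A,\bS)$ and $\nabla_{\bS}\,h(A+Z_{\bS})=\bJ/2$ \cite{PV}.

\emph{(F2)} A vector $\xi$ with Fisher information matrix $\bJ$ satisfies $2h(\xi)\ge\log\det(2\pi e\bJ^{-1})$. For $\xi$ with a density and finite second moments, $2h\big((\xi+G)/\sqrt2\big)\ge h(\xi)+h(G)$ \cite{Stam,DCT}.

\emph{(F3)} An observation $\bH A+Z_{\bS}$ is determined, up to sufficiency, by its \emph{precision}, the quadratic form $z\mapsto\|\bS^{-1/2}\bH z\|^2$. Precisions of observations with independent noises add, so a smaller precision gives a degraded observation. If $O$ has precision $\mathcal Q_0+\gamma\mathcal Q$, then $\frac{d}{d\gamma}I(A;O)=\frac12\E\,\mathcal Q(A-\E[A\mid O])$ \cite{GSV,PV}.

\section{Lower Bound on Distortion}\label{sec:lower}
As in \cite{SV08}, which takes the idea from Wagner \cite{Wagner}, we give $S$ to the receiver. Given $S$ and the dither the inputs are independent, so $Y$ carries at most $\frac n2\log(1+Ks)$ nats about $W$. The normalized distortion $d$ of any code therefore satisfies
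\begin{equation}\label{eq:genie}
d\ge\frac1{1+Ks}.
\end{equation}
To go further, we show that for each value of $S$ a good code is nearly linear. We then show that an encoder of limited power cannot be nearly linear around most values of $S$.

\subsection{A Stam inequality with shared noise}
\begin{lemma}\label{lem:stam}
Let $A_1,\dots,A_K$ be independent with finite second moments and sum $A$. Let $\bJ$ be the Fisher information matrix of $A+Z_{\bS}$, and put $\bN=\bJ^{-1}-\bS$. For $0<\lambda\le1$,
\[
\frac1K\sum_k\bM(A_k,\lambda\bS)\preceq\Big(\lambda^2+\frac1K\Big)\bN .
\]
\end{lemma}
\begin{proof}
After a linear change of variables, $\bS=\bI$. Write $Z=Z_{\bI}$ and $\bM=\bM(A,\bI)=\bI-\bJ$. Let
\[
e=\E[A\mid A+Z]-A-\bM Z=Z-\E[Z\mid A+Z]-\bM Z .
\]
Then $\E e=0$, $\E eZ^T=0$ and $\E ee^T=\bM-\bM^2$. Split $Z$ into independent parts $Z'$ and $Z''$ of variances $\lambda$ and $1-\lambda$. Put $e_0=\E[e\mid Z']$ and $e_k=\E[e\mid A_k,Z']$.

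The vector $e_k$ equals a function of $A_k+Z'$ minus $\bJ A_k$. Hence $\bJ\bM(A_k,\lambda\bI)\bJ\preceq\E e_ke_k^T$. The vectors $e_0,e_1-e_0,\dots,e_K-e_0$ are projections of $e$ on mutually orthogonal subspaces, so
\[
\sum_k\E e_ke_k^T\preceq K\,\E e_0e_0^T+\E ee^T .
\]
The function $\E[e\mid Z]$ has no Hermite components of degree $0$ or $1$, and conditioning on $Z'$ multiplies the energy at degree $j$ by $\lambda^j$. Thus $\E e_0e_0^T\preceq\lambda^2\E ee^T$. Finally, $\bJ^{-1}(\bM-\bM^2)\bJ^{-1}=\bN$.
\end{proof}

\subsection{Good codes are nearly linear}
\begin{proposition}\label{prop:lin}
Let $A_k=(V_k,X_k)\in\mathbb{R}^n\times\mathbb{R}^n$, $k=1,\dots,K$, be independent, with $V_k\sim\mathcal N(0,\bI)$ and sum $A=(W,X)$. Let $s\ge1$ and $d>0$. Suppose that $\sum_k\E\|X_k\|^2\le nKs$, and that $W$ can be estimated from $X+G$ with total mean squared error at most $nKd$. Let $\Lambda\ge\max\{1,\log(4K/d)\}$, $a=e^{15}$ and
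\[
r=aK^{-1/3}+(a\Lambda^3sd)^{1/2}.
\]
Then there is an $n\times n$ matrix $\bB$ such that
\begin{enumerate}
\item[(i)] $\frac1K\sum_kI(A_k;V_k-\bB X_k+G')\le C\Lambda^3rn$;
\item[(ii)] at least $n/2$ eigenvalues of $\bB\bB^T$ are at most $64\Lambda Kd$.
\end{enumerate}
\end{proposition}

The proof adds noise to $A$ in the directions where this costs little entropy. Some directions may resist the added noise, and $\bB$ may be very small in others. We bound one mutual information from above and from below, and the two bounds are compatible only if there are few directions of either kind.

\begin{proof}
If $8r\Lambda>1$, take $\bB=0$, for which the left side of (i) is $\frac n2\log2$. So assume $8r\Lambda\le1$, and put
\[
t=\frac{Kd}r,\qquad\tau=\frac{\Lambda s}r,\qquad\Theta=\frac{Kr}a,\qquad\omega=8r\Lambda n\le n .
\]
The definition of $r$ and the assumption $s\ge1$ give
\begin{equation}\label{eq:par}
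\max\{t,\ r^{-2},\ \sqrt K\}\le\Theta\le K,\qquad \frac K{t\tau}\ge a\Lambda^2 .
\end{equation}
They also give $sd\le1$ and $1\le\tau\le1/d$. Hence the logarithms of $\tau$, $K$, $1+Ks$, $1/r$ and $\Theta/(tr)$ are all at most $\Lambda$.

\emph{Step 1: Choice of the noise.} Let $\bS_0=\mathrm{diag}(t\bI,\bI)$. For $\bS\succeq\bS_0$, let $\bQ=\bS_{xx}\succeq\bI$ have eigenvalues $q_j$, and define
\[
\bB_0=\bS_{vx}\bQ^{-1},\qquad\bT=\bS_{vv}-\bB_0\bQ\bB_0^T\succeq t\bI,\qquad\delta=\sum_j\log^+(\tau/q_j).
\]
Choose $\bS\succeq\bS_0$ to minimize
\[
2h(A+Z_{\bS})-r\log\det\bQ+rn\log(rn+\delta).
\]
A minimizer exists. Indeed, $2h(A+Z_{\bS})\ge\log\det(2\pi e\bS)$ and $\det\bS=\det\bQ\det\bT$, so this continuous function is at least $(1-r)\log\det\bS$ plus a constant.

Let $\bPi$ be the projection on the eigenvectors of $\bQ$ with $q_j<\tau$, and let $n_1$ be its rank, so that $\delta\le n_1\Lambda$. Put $\epsilon=rn/(rn+\delta)\le1$. For $z=(v,x)$ write $\hat x=\bQ^{-1/2}x$. Let $\bJ$ and $\bN$ be as in Lemma \ref{lem:stam}. The right derivative of the objective in the direction $zz^T$ is nonnegative. By (F1) this says that $z^T\bJ z\ge r\|\hat x\|^2+\epsilon\|\bPi\hat x\|^2$. Minimizing over $v$ and inverting, we obtain
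\begin{equation}\label{eq:Nxx}
\bQ^{-1/2}\bN_{xx}\bQ^{-1/2}\preceq(r\bI+\epsilon\bPi)^{-1}.
\end{equation}

Since $Kd=rt$, the distortion hypothesis gives $2h(A+Z_{\bS_0})\le2h(X+G)+n\log(2\pi et)+rn$. Compare the objective at $\bS$ and at $\bS_0$, using $\log(1+\Lambda/r)\le2\Lambda$. This yields
\[
2h(A+Z_{\bS})\le2h(X+G)+n\log(2\pi et)+r\log\det\bQ+3r\Lambda n .
\]
The left side is at least $n\log(2\pi et)+\log\det(2\pi e\bQ)$, while $2h(X+G)\le n\log(2\pi e)+n\Lambda$. Hence $\log\det\bQ\le5n\Lambda$. Write $A+Z_{\bS}=(\xi,\eta)$. As $h(\eta)\ge h(X+G)$, it follows that
\begin{equation}\label{eq:cond}
2h(\xi\mid\eta)\le n\log(2\pi et)+\omega .
\end{equation}

\emph{Step 2: The matrix $\bB$.} Define $\bB=-\bJ_{vv}^{-1}\bJ_{vx}$ and $\bE=\bJ_{vv}^{-1}-t\bI$, where $\bJ_{vv}^{-1}$ is the inverse of the block $\bJ_{vv}$. This block is the average Fisher information matrix of $\xi$ given $\eta$. So (F2), Jensen's inequality and \eqref{eq:cond} give
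\begin{equation}\label{eq:E}
\log\det(\bI+\bE/t)\le\omega .
\end{equation}
With $\mathbf L=[\,\bI\ \ {-\bB}\,]$ we have $t\bI+\bE=\mathbf L\bJ^{-1}\mathbf L^T=\mathbf L\bN\mathbf L^T+\mathbf L\bS\mathbf L^T$. The last term equals $\bT+(\bB-\bB_0)\bQ(\bB-\bB_0)^T$, and it is at least $\mathbf L\bS_0\mathbf L^T=t\bI+\bB\bB^T$. Therefore
\begin{equation}\label{eq:dom}
\mathbf L\bN\mathbf L^T\preceq\bE,\qquad\bB\bB^T\preceq\bE,\qquad(\bB-\bB_0)\bQ(\bB-\bB_0)^T\preceq\bE .
\end{equation}
By \eqref{eq:E}, at least half of the eigenvalues of $\bE$ are at most $t(e^{2\omega/n}-1)\le8t\omega/n=64\Lambda Kd$. This proves (ii).

\emph{Step 3: A genie for each user.} Put $\hat\bB=\bB\bQ^{1/2}$ and
\[
\bO=t\bI+\bE+\epsilon^{-1}\hat\bB\bPi\hat\bB^T,\qquad\bH=\bO^{-1/2}\hat\bB(\bI-\bPi).
\]
For $z=(v,x)$ define the linear functions
\[
u=v-\bB x,\qquad u_0=v-\bB_0x,\qquad y=u+\hat\bB\bPi\hat x .
\]
They satisfy
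\begin{equation}\label{eq:id}
v=y+\bO^{1/2}\bH\hat x,\qquad z^T\bS^{-1}z=\|\hat x\|^2+u_0^T\bT^{-1}u_0 .
\end{equation}
Let $f_j$ be an orthonormal eigenbasis of $\bH^T\bH$ on the kernel of $\bPi$, with eigenvalues $\theta_j$. Let $\mathcal J=\{j:\theta_j<3\Theta/t\}$ and $n_2=|\mathcal J|$. Let $\bPi'$ be the projection on the span of the $f_j$ with $j\in\mathcal J$.

For $K^{-1/2}\le\lambda\le1$, let $O_{k,\lambda}$ consist of $V_k+G$ together with an observation of $A_k$ that has independent noise and precision
\[
\frac{\|\hat x\|^2}\epsilon+\frac{\mathcal Q(z)}\lambda,\qquad\text{where}\quad\mathcal Q(z)=\frac{\|u\|^2+\|u_0\|^2}t+2\|\bPi\hat x\|^2+\|\bPi'\hat x\|^2 .
\]
By \eqref{eq:id} and the definition of $\bO$,
\[
\frac{3\Theta}t\|(\bI-\bPi-\bPi')\hat x\|^2\le\|\bH\hat x\|^2\le3\Big(\frac{\|v\|^2+\|u\|^2}t+\epsilon\|\bPi\hat x\|^2\Big).
\]
With \eqref{eq:par}, this gives $\|(\bI-\bPi-\bPi')\hat x\|^2\le\lambda\|v\|^2+\|u\|^2/t+\|\bPi\hat x\|^2$. The total precision of $O_{k,\lambda}$ is thus at least $z^T(\lambda\bS)^{-1}z$. In other words, $A_k+Z_{\lambda\bS}$ is a degraded version of $O_{k,\lambda}$.

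For a linear function $f$ of $z$, let $\bM_\lambda[f]$ be the error covariance of $f(A_k)$ given $O_{k,\lambda}$, averaged over $k$. We have $\bM_\lambda[z]\preceq\lambda\bS$, and $\bM_\lambda[z]\preceq2\lambda^2\bN$ by Lemma \ref{lem:stam}. Combine these with \eqref{eq:Nxx}, \eqref{eq:dom} and the inequality $\bM_\lambda[f+g]\preceq2\bM_\lambda[f]+2\bM_\lambda[g]$ to get
\begin{equation}\label{eq:M1}
\begin{aligned}
\bM_\lambda[u]&\preceq2\lambda^2\bE,&\qquad\bM_\lambda[u_0]&\preceq6\lambda\bE,\\
\bM_\lambda[\hat x]&\preceq2\lambda^2(r\bI+\epsilon\bPi)^{-1},&\bM_\lambda[y]&\preceq4\lambda^2\bO .
\end{aligned}
\end{equation}
These four bounds hold already for the observations $A_k+Z_{\lambda\bS}$. The precision of $O_{k,\lambda}$ and the unit variance of $V_k$ also give
\begin{equation}\label{eq:M2}
\bM_\lambda[v]\preceq\tfrac12\bI,\qquad\bM_\lambda[\hat x]\preceq\min\{\lambda,\epsilon\}\bI,\qquad\bM_\lambda[u],\ \bM_\lambda[u_0]\preceq\lambda t\bI .
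\end{equation}
Define
\[
\Gamma(\lambda)=\frac1K\sum_kI(A_k;O_{k,\lambda}\mid V_k+G),\qquad\Gamma=\Gamma(K^{-1/2}).
\]

\emph{Step 4: Upper bound on $\Gamma$.} Conditioning on an observation with independent noise cannot increase the information that another observation carries about $A_k$. So $\Gamma(1)$ is at most the average information in three successive observations, with precisions
\[
3\|\hat x\|^2/\epsilon,\qquad u_0^T\bT^{-1}u_0,\qquad(\|u\|^2+\|u_0\|^2)/t .
\]
We bound twice the contribution of each in the chain rule.

For the first, let $\mathbf C_k$ be the covariance of $X_k$. The Gaussian bound is
\[
\log\det(\bI+3\epsilon^{-1}\bQ^{-1}\mathbf C_k)\le\delta+\frac{3\tr\mathbf C_k}{\epsilon\tau},
\]
because $\bQ^{-1}\preceq\mathbf D/\tau$ for a matrix $\mathbf D\succeq\bI$ with $\log\det\mathbf D=\delta$. The average over $k$ is at most $\delta+3(rn+\delta)/\Lambda\le\delta+3n_1+\omega$.

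For the second, we may condition on $X_k+Z_{\bQ}$ alone. Twice the information is then $2h(\xi\mid\eta,(A_l)_{l\ne k})-\log\det(2\pi e\bT)$, which is at most $\omega$ by \eqref{eq:cond}.

The first two observations together dominate $A_k+Z_{\bS}$. By \eqref{eq:M1} and \eqref{eq:E}, the third contributes at most $\log\det(\bI+2\bE/t)+\log\det(\bI+6\bE/t)\le8\omega$. In total, $2\Gamma(1)\le\delta+3n_1+10\omega$.

Next put $m_j(\lambda)=f_j^T\bM_\lambda[\hat x]f_j$. By (F3),
\[
2\Gamma-2\Gamma(1)=\int_{K^{-1/2}}^1\Big(\frac{\tr\bM_\lambda[u]+\tr\bM_\lambda[u_0]}{\lambda t}+\frac{2\tr\bM_\lambda[\bPi\hat x]}\lambda+\sum_{j\in\mathcal J}\frac{m_j(\lambda)}\lambda\Big)\frac{d\lambda}\lambda .
\]
We apply \eqref{eq:M1} and \eqref{eq:M2} to each term. If $\mu_i$ are the eigenvalues of $\bE$, the first term is at most $2\sum_i\min\{1,6\mu_i/t\}\le C\omega$, and it integrates to at most $C\Lambda\omega$. The second is at most $2n_1\min\{\epsilon/\lambda,2\lambda/\epsilon\}$, and it integrates to at most $6n_1$.

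For the third, we have $m_j\le\lambda$ and $rm_j\le2\lambda^2$. The range $\lambda\le r$ thus contributes at most $2$ for each $j$. The identity $\bH\hat x=\bO^{-1/2}(v-y)$ gives $\theta_jm_j\le1/t+8\lambda^2$. For $\lambda\ge r$, \eqref{eq:par} now yields
\[
m_j\le11\lambda^2w_j,\qquad\text{where}\quad w_j=\frac\Theta{t(r+\theta_j)}\in\big[\tfrac14,e^\Lambda\big]\quad(j\in\mathcal J).
\]
This range contributes at most $\int_0^1\min\{1,11\lambda w_j\}\,d\lambda/\lambda=1+\log(11w_j)$. Altogether,
\begin{equation}\label{eq:up}
2\Gamma\le\delta+\sum_{j\in\mathcal J}\log w_j+9(n_1+n_2)+C\Lambda\omega .
\end{equation}

\emph{Step 5: Lower bound on $\Gamma$.} Take $\lambda=K^{-1/2}$ and put $\mathbf R=2t\,\bO^{-1/2}\bM_\lambda[v]\bO^{-1/2}$. Given $V_k+G$, the vector $V_k$ is Gaussian with covariance $\bI/2$. The maximum entropy bound and Jensen's inequality give
\[
2\Gamma\ge-\log\det(2\bM_\lambda[v])=-\log\det\mathbf R-\log\det(\bO/t).
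\]
By \eqref{eq:id}, \eqref{eq:M1} and \eqref{eq:M2}, both $\mathbf R\preceq\bI$ and $\mathbf R\preceq\frac{16t}K(\bI+\bH\bH^T/r)$ hold. Since $\bH$ is square, the eigenvalues of $\bH\bH^T$ are the $\theta_j$ together with $n_1$ zeros. Comparing ordered eigenvalues,
\[
\log\det\mathbf R\le n_1\log\frac{16t}K+\sum_{j\in\mathcal J}\log\frac{16}{aw_j}.
\]
Let $\bQ_1$ and $\bB_1$ be the restrictions of $\bQ$ and $\bB$ to the range of $\bPi$. We have $\bQ_1\succeq\bI$ and $\log\det\bQ_1=n_1\log\tau-\delta$. By \eqref{eq:E} and \eqref{eq:dom}, the trace of $\bB_1^T(t\bI+\bE)^{-1}\bB_1$ is at most $\omega$. Hence
\begin{align*}
\log\det(\bO/t)&\le\omega+\log\det\bQ_1+\log\det\big(\bI+\epsilon^{-1}\bB_1^T(t\bI+\bE)^{-1}\bB_1\big)\\
&\le\omega+n_1\log\tau-\delta+n_1\log\Big(1+\frac\omega{\epsilon n_1}\Big)\\
&\le2\omega+n_1\log(9\Lambda^2\tau)-\delta .
\end{align*}
The last line uses $\omega/\epsilon\le\omega+8\Lambda^2n_1$. Terms with a factor $n_1$ vanish if $n_1=0$. By \eqref{eq:par} and $\log(a/144)\ge10$, we conclude that
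\begin{equation}\label{eq:low}
2\Gamma\ge\delta+\sum_{j\in\mathcal J}\log w_j+10(n_1+n_2)-2\omega .
\end{equation}

\emph{Step 6: Proof of (i).} Comparing \eqref{eq:up} and \eqref{eq:low} gives $n_1+n_2\le C\Lambda\omega$. Then \eqref{eq:up} gives $\Gamma\le C\Lambda^2\omega$. Let $\Psi_k=V_k-\bB X_k+G'$. By \eqref{eq:M1} at $\lambda=K^{-1/2}$,
\[
\frac1K\sum_kI(A_k;\Psi_k\mid V_k+G)\le\Gamma+\tfrac12\log\det(\bI+2\bE/K)\le\Gamma+\omega .
\]
The second part of (F2), applied given $\Psi_k$, shows that $I(V_k+G;\Psi_k)\le\frac12I(V_k;\Psi_k)$. Since $I(A_k;\Psi_k)=I(V_k+G;\Psi_k)+I(A_k;\Psi_k\mid V_k+G)$, we get $I(A_k;\Psi_k)\le2I(A_k;\Psi_k\mid V_k+G)$. This proves (i).
\end{proof}

\subsection{Limited power forces nonlinearity}
\begin{proposition}\label{prop:non}
Let $0<\rho<1$, and let $S\sim\mathcal N(0,\frac\rho{1-\rho}\bI)$ and $V\sim\mathcal N(0,\bI)$ be independent in $\mathbb{R}^n$. Let $X=f(S+V)\in\mathbb{R}^n$ with $\E\|X\|^2\le ns$. Suppose that a matrix function $\bB=\bB(S)$ and numbers $R,b>0$ satisfy
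\[
I(V;V-\bB X+G\mid S)\le nR,\qquad\E\tr(\bI+\bB\bB^T/b^2)^{-1}\ge n/8 .
\]
Then $(1+b^2s)(R+1-\rho)\ge c$.
\end{proposition}
\begin{proof}
Put $A=(V,bX)$, $U=V-\bB X$ and $\Psi=U+G$. Let $\bP=\bP(S)$ be the orthogonal projection on the $n$-dimensional subspace $\{(\bB x,bx):x\in\mathbb{R}^n\}$, and let $\bP^\perp=\bI-\bP$. Then $\bP^\perp A=\bP^\perp(U,0)$ and $\bP^\perp_{vv}=(\bI+\bB\bB^T/b^2)^{-1}$. Let hats denote conditional means given $(S,\Psi)$. By (F3) with monotonicity of the error, and by the maximum entropy bound, respectively,
\begin{equation}\label{eq:UV}
\E\|U-\hat U\|^2\le2nR,\qquad\E\|\hat V\|^2\le2nR .
\end{equation}
The first block of $\bP^\perp A$ is $\zeta=\bP^\perp_{vv}U=\bP^\perp_{vv}V-b\bP_{vx}X$, and $\|\zeta\|\le\|A\|$. Therefore
\[
\E V^T\zeta=\E\hat V^T\zeta+\E(V-\hat V)^T(\zeta-\hat\zeta)\le2n\sqrt{2R(1+b^2s)} .
\]
Since $\E V^T\bP^\perp_{vv}V=\E\tr\bP^\perp_{vv}\ge n/8$, we obtain
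\begin{equation}\label{eq:corr}
n/8\le2n\sqrt{2R(1+b^2s)}+b\,\E V^T\bP_{vx}X .
\end{equation}

We next show that $\bP$ varies slowly. Let $(S',\Psi')$ be a conditionally independent copy of $(S,\Psi)$ given $S+V$, and let $\bP'=\bP(S')$. The vectors $S$ and $S'$ have correlation $\rho$. Given both, $V$ is Gaussian with covariance $\kappa\bI$, where $\kappa=1/(1+\rho)\ge1/2$. Subadditivity of entropy gives $I(V;\Psi,\Psi'\mid S,S')\le2nR$.

Let $e=(e_v,e_x)$ be the error in estimating $A$ from $(S,S',\Psi,\Psi')$. It is also the error in estimating $(S+V-S',bX)$. Put $\bF=\E[ee_v^T\mid S,S']$. Its top block satisfies $0\preceq\bF_v\preceq\kappa\bI$, and the maximum entropy bound gives $\E\tr(\kappa\bI-\bF_v)\le4nR$. Since $\bF_v\preceq\bI$, \eqref{eq:UV} gives
\[
\E\|\bP^\perp\bF\|^2\le\E\|\bP^\perp e\|^2\le2nR .
\]
Let $\tilde\bF$ be $\bF$ with its top block replaced by $\kappa\bI$. Then $\E\|\bP^\perp\tilde\bF\|^2\le12nR$. The projection $\bP_0$ on the range of $\tilde\bF$ has rank $n$ and satisfies $\bP_0\preceq4\tilde\bF\tilde\bF^T$. As $\bP$ also has rank $n$,
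\[
\E\|\bP-\bP_0\|^2=2\E\tr(\bP^\perp\bP_0)\le96nR .
\]
The same bound holds for $\bP'$, so $\E\|\bP-\bP'\|^2\le384nR$.

Let $\alpha_j$ and $\beta_j$ be the energies at Hermite degree $j$ of $\bP_{vx}(S)$ and of $f(S+V)$. Then $\sum_j\alpha_j\le n$ and $\sum_j\beta_j\le ns$. The last paragraph gives $\sum_j(1-\rho^j)\alpha_j\le192nR$. The matrix $\E[XV^T\mid S]$ is the Jacobian of $\E[X\mid S]$, so its energy at degree $j$ is
\[
(j+1)(1-\rho)\rho^j\beta_{j+1}\le(1-\rho^{j+1})\beta_{j+1}\le\big((1-\rho^j)+(1-\rho)\big)\beta_{j+1}.
\]
By the Cauchy--Schwarz inequality, $\E V^T\bP_{vx}X\le n\sqrt{s(192R+1-\rho)}$. Substituting this in \eqref{eq:corr} proves the claim.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm}}
For $\rho=0$ the bound follows from \eqref{eq:genie}, so let $\rho>0$. Consider a code with normalized distortion $d$. By Markov's inequality we can fix the dither so that the power averaged over users is at most $3s$ and the normalized distortion is at most $3d$. Let $s(S)$ and $d(S)$ be these two quantities conditioned on $S$.

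For each value of $S$, apply Proposition \ref{prop:lin} to the pairs $(\varepsilon_kV_k,X_k)$, with parameters $s(S)+1$, $d(S)+d$ and $\Lambda=2L$. This $\Lambda$ is admissible by \eqref{eq:genie}. The conditions (i) and (ii) are Borel in $(S,\bB)$, so $\bB(S)$ can be selected measurably. Averaging (i) over $S$ with the Cauchy--Schwarz inequality, and applying Markov's inequality over the users, we find a user $k$ with power at most $9s$ and
\[
\tfrac1nI(V_k;V_k-\varepsilon_k\bB X_k+G\mid S)\le R:=C\big(L^3K^{-1/3}+L^{9/2}\sqrt{sd}\big).
\]
With probability at least $1/2$ we have $d(S)\le6d$. So (ii) gives the trace condition of Proposition \ref{prop:non} with $b^2=CLKd$. Also $Ksd\ge1/2$ by \eqref{eq:genie}. Proposition \ref{prop:non} now yields
\[
LKsd\,\big(L^3K^{-1/3}+L^{9/2}\sqrt{sd}+1-\rho\big)\ge c .
\]
One of the three products is at least $c/3$, and hence
\[
\frac1{sd}\le C\max\big\{L^4K^{2/3},\ L^{11/3}K^{2/3},\ LK(1-\rho)\big\}.
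\]
This is the lower bound of the theorem. The next three sections prove the upper bound.

\section{Uncoded Transmission}\label{sec:uncoded}
Each source has variance $1/(1-\rho)$, so user $k$ may send $X_k=\varepsilon_k\sqrt{s(1-\rho)}\,S_k$. The output is $\sqrt{s(1-\rho)}\,W+Z$, and linear estimation gives
\begin{equation}\label{eq:unc}
d^*\le\frac1{1+Ks(1-\rho)} .
\end{equation}

\section{Scalar Lattice Coding Scheme}\label{sec:lattice}
For small $K$ a scalar version of the scheme in \cite{SV08} suffices. Let $\ell=\lceil C_0L\rceil$, where $C_0\ge10$ is a large universal constant. Call an event \emph{negligible} if its probability is at most $CK^2e^{-c\ell}$, with $C$ and $c$ not depending on $C_0$.

\begin{lemma}\label{lem:clip}
If a code produces an estimate equal to $W+\tilde Z$ outside a negligible event, where $\E\|\tilde Z\|^2\le nKd_0$, then $d^*\le3d_0+C/(Ks)$.
\end{lemma}
\begin{proof}
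Clip each coordinate of the estimate to $[-\sqrt{K\ell},\sqrt{K\ell}]$. The error in coordinate $i$ is then at most $|\tilde Z_i|+(|W_i|-\sqrt{K\ell})^+$, plus $2\sqrt{K\ell}$ on the negligible event. The normalized distortion is at most $3d_0+C\ell K^2e^{-c\ell}$. The last term is at most $C/(Ks)$ for large $C_0$.
\end{proof}

For a period $\Delta$, let $[x]$ be the coordinatewise reduction of $x$ modulo $\Delta$ into $[-\Delta/2,\Delta/2)$. Take $n=1$, $\Delta=\sqrt{K\ell}$ and $g^2=s/(K\ell)$, and send $X_k=\varepsilon_kg[S_k]$. The receiver forms $[Y/g]=[W+Z/g]$. If $s\ge\ell$, then $W+Z/g$ has variance at most $2K$, and the reduction leaves it unchanged outside a negligible event. Lemma \ref{lem:clip} applies with $d_0=\ell/s$. If $s<\ell$, then $d^*\le1\le\ell/s$. In both cases
\begin{equation}\label{eq:lat}
d^*\le CL/s .
\end{equation}

\section{Common Dither Based Coding Scheme}\label{sec:dither}
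The lattice scheme has no gain because its cells must be large enough to contain $W$, whose variance is $K$. We use cells of a much smaller variance $q$. A common dither places the $K$ sources in only a few cells, and the receiver needs the signed number of users in each. These counts occupy a fraction of about $1/q$ of the coordinates. There they must dominate the analog signal, which we can afford to attenuate by a power factor $1/q$. Ignoring logarithms, the power used is proportional to $q+K/q^2$, and this is least near $q=K^{1/3}$.

\subsection{Construction}
Assume $K\ge C_1\ell^4$ for a large universal constant $C_1$. Put
\[
n=\lceil(K\ell^2)^{1/3}\rceil,\qquad p=\ell^2,\qquad q=n\ell,\qquad\Delta=4\lceil\ell\sqrt n\rceil,
\]
so that $p\le n\le K$. Let $\varphi(x)=\exp\big(-2-\|[x]\|^2/(2q)\big)$. The dither consists of the following independent objects:
\begin{itemize}
\item a leader $k^*$, uniform among the users;
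\item for each $j\ge1$, a center $c_j$ uniform on $[0,\Delta)^n$ and a threshold $t_j$ uniform on $[0,1]$;
\item for each $j\ge1$, a signature $a_j\in\mathbb{R}^n$ whose first $p$ coordinates are i.i.d.\ $\mathcal N(0,16e^5K)$ and whose other coordinates are zero;
\item for each $\bar h\in(\mathbb Z/\Delta\mathbb Z)^n$, a codeword $b_{\bar h}\sim\mathcal N(0,16e^5K\Delta^2\bI)$.
\end{itemize}
User $k$ finds the first index $j(k)$ with $t_j\le\varphi(S_k-c_j)$ and forms the residual $R_k=[S_k-c_{j(k)}]$. The leader also rounds its source to a nearest point $h\in\mathbb Z^n$ and computes $\bar h=h\bmod\Delta$. User $k$ sends
\[
X_k=\mathbf G\big(\varepsilon_k(R_k+a_{j(k)})+\mathbf 1\{k=k^*\}\,b_{\bar h}\big).
\]
Here $\mathbf G$ is diagonal, with entries $g\sqrt{p/n}$ in the first $p$ positions and $g$ in the others.

Given the sources, $R_k$ is $\mathcal N(0,q\bI)$ conditioned on a symmetric cube. Its coordinates are therefore independent, centered and sub-Gaussian with variance parameter $q$. The power of each user is at most
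\[
g^2\big(q+CKp^2/n^2+C\Delta^2\big)\le C_2g^2n\ell^2
\]
for a universal $C_2$, and we set $g^2=s/(C_2n\ell^2)$. Every coordinate of $\mathbf G^{-1}Z$ then has variance at most $n/(pg^2)\le2C_2n^2$. This is at most $K$ when $C_1$ is large.

\subsection{The users occupy few cells}
For any $\bar h$, let the list $\mathcal L(\bar h)$ consist of the first $\ell$ indices $j$ that pass the test $t_j\le e^2\varphi(\bar h-c_j)$. We claim that, outside a negligible event, every user satisfies
\begin{equation}\label{eq:list}
j(k)\in\mathcal L(\bar h),\qquad R_k=[\bar h-c_{j(k)}]+S_k-h .
\end{equation}

Let $v_k=h-S_k$. Then $\|v_k\|\le\|V_{k^*}-V_k\|+\sqrt n/2\le3\sqrt n$, except with probability $e^{-cn}$. Condition on sources and a leader for which this holds. Except with probability $2ne^{-\ell/2}+e^{-\ell/18}$, all coordinates of $R_k$ are at most $\ell\sqrt n$ in absolute value and $R_k^Tv_k\le q$. In that case $R_k+v_k$ lies inside the cube, which gives the second part of \eqref{eq:list}. Moreover $\|R_k+v_k\|^2\le\|R_k\|^2+4q$, so the index $j(k)$ passes the list test.

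Each index passes the list test with $e^2$ times the probability that it passes the test of user $k$. Among the indices that pass at least one of the two tests, each therefore passes that of user $k$ with probability at least $1/9$, independently. The probability that $\ell$ list indices precede $j(k)$ is at most $(8/9)^\ell$. A union bound over the users proves the claim.

\subsection{Decoding and distortion}
Let $\nu_j=\sum_{k:j(k)=j}\varepsilon_k$. Since $\sum_k\varepsilon_k=0$, \eqref{eq:list} gives
\[
\mathbf G^{-1}Y=\psi(\bar h,\nu)+W+\mathbf G^{-1}Z,\qquad\psi(\bar h,\nu)=b_{\bar h}+\sum_{j\in\mathcal L(\bar h)}\nu_j\big([\bar h-c_j]+a_j\big).
\]
The receiver searches over all $\bar h'$ and all $\nu'\in\{-K,\dots,K\}^\ell$. It accepts a pair if $\mathbf G^{-1}Y-\psi(\bar h',\nu')$ has squared norm at most $4Kn$ and its first $p$ coordinates have squared norm at most $4Kp$. If exactly one pair is accepted, the receiver outputs this difference. Otherwise it outputs zero.

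The vector $W+\mathbf G^{-1}Z$ has independent Gaussian coordinates of variance at most $2K$. So the true pair is accepted outside a negligible event. If a second pair is also accepted, the two values of $\psi$ differ by at most $16Kn$ in squared norm, and by at most $16Kp$ on the first $p$ coordinates.

To bound the probability of this, condition on everything except the signatures, the codewords and the noise. A Gaussian vector in $\mathbb{R}^m$ with any mean and independent coordinates of variance at least $v$ has squared norm at most $mx$ with probability at most $(ex/v)^{m/2}$. There are $(2K+1)^\ell\le e^p$ count vectors. If $\bar h'\ne\bar h$, the difference contains a codeword, so these pairs have total probability at most
\[
\Delta^ne^p\,(e^4\Delta^2)^{-n/2}\le e^{-n}.
\]
If $\bar h'=\bar h$ and $\nu'\ne\nu$, the difference contains a nonzero integer multiple of a signature. These pairs have total probability at most $e^pe^{-2p}=e^{-p}$.

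The output is thus $W+\mathbf G^{-1}Z$ outside a negligible event. Since $\E\|\mathbf G^{-1}Z\|^2\le2n/g^2$, Lemma \ref{lem:clip} gives
\[
d^*\le\frac{CL^{8/3}}{sK^{2/3}}\qquad\text{for }K\ge C_1\ell^4 .
\]
If $K<C_1\ell^4$, then $K^{2/3}\le CL^{8/3}$, and \eqref{eq:lat} gives $d^*\le CL^{11/3}/(sK^{2/3})$. Together with \eqref{eq:unc}, these bounds complete the proof of Theorem \ref{thm}.

The same law governs averaging around a center that only the receiver knows.

\begin{corollary}
Suppose the receiver knows $S$ and the transmitters do not. Then the bounds of Theorem \ref{thm}, under the same conditions on $K$, $\rho$ and $s$, hold for every choice of signs. In particular they hold for $W=S_1+\dots+S_K$.
\end{corollary}
\begin{proof}
The task is now to estimate $\sum_k\varepsilon_kV_k$. Section \ref{sec:lower} gave $S$ to the receiver and made no further use of balanced signs. In Sections \ref{sec:uncoded} and \ref{sec:lattice}, the receiver first subtracts the known multiple of $S$. In the present section, $h-S=[\bar h-S]$ outside a negligible event, so it suffices to add the term $-(\sum_k\varepsilon_k)[\bar h-S]$ to $\psi$.
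\end{proof}

\section{Conclusion}\label{sec:conc}
For $K$ equicorrelated Gaussian sources, equal powers, matched bandwidth and SNR at least $1/2$, the best gain in communicating a balanced difference over a Gaussian MAC is $K^{2/3}+K(1-\rho)$, up to logarithmic factors. The first term is reached with a common dither and the second with uncoded transmission. We have not determined the correct power of the logarithm, or the behavior when the SNR vanishes with $K$. Other bandwidth ratios also remain open, since both propositions use the equality of the source and channel dimensions.

\end{document}
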